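# The range of the minimum-distance reduction for network equilibrium flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduction method of Cho, Smith and Friesz assigns to each perturbed arc flow the nearest consistent path flow, and is valid as long as that path flow is nonnegative. We ask how far this path flow can move relative to the change in arc flows and demands, both measured in the $\ell_1$ norm. For networks with $n$ nodes and positive arc costs, the worst case is shown to depend on the number of rows and columns needed to cover the trip table. The ratio is at most $3$ if one suffices. It is at most $16n+3$ if two suffice, and this order is sharp. With three origin–destination pairs it can be exponential in $n$. In the first two cases, under a positivity condition, a suitable unperturbed path flow makes the reduction valid up to an inverse-polynomial fraction of the positivity margin. In the third case its range can be exponentially small for every such choice. The upper bounds also hold for maximum-entropy path flows on a fixed set of minimum-cost paths. Numerical examples illustrate the results.

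## 1. Introduction

Sensitivity analysis of network equilibria is complicated by the nonuniqueness of path flows. Tobin and Friesz (1988) dealt with this by selecting an extreme path flow. Cho, Smith and Friesz (2000) proposed instead to fix a positive equilibrium path flow $h_0$, and to represent each perturbed arc flow by the consistent path vector nearest to $h_0$. The arc flows for which this vector is nonnegative form their *reduced feasible set*, and a continuity argument shows that this set contains the perturbed equilibrium when the perturbation is small enough. The derivatives of the arc flows are by now well understood, and do not depend on the path flow selected (Qiu and Magnanti, 1989; Patriksson and Rockafellar, 2003; Patriksson, 2004). The minimum-distance construction itself appears not to have been examined quantitatively. How many travellers does it reroute in response to a given change in arc flows, and how small must that change be for the reduction to hold?

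General results give little help here. Weighted least-squares solutions are bounded uniformly in the weights (Stewart, 1989; Todd, 1990), but the bound is governed by inverses of submatrices. It is exponential already for one origin–destination pair, since the arc-path matrices of chains of parallel arcs contain all nonsingular zero-one matrices (see Alon and Vu, 1997, for their inverses). For the related maximum-entropy selection (Rossi et al., 1989; Bar-Gera, 2010), Lu and Nie (2010) established continuous dependence on the data, which is a qualitative property.

Our main result is that, for positive arc costs, the worst case is decided by the least number of rows and columns that cover the trip table. The amplification is bounded by a constant when this number is one, grows linearly with the number of nodes when it is two, and can grow exponentially when it is three or more (Theorems 4.1, 5.1 and 5.2). The range of the reduction has a corresponding threshold (Theorems 4.2 and 5.2). When the number is at most two, we also obtain an explicit Lipschitz constant for maximum-entropy path flows as a function of arc flows and demands (Theorem 4.3). The central step is to show that the interaction of two origins is equivalent to a problem on a *single* auxiliary network, whose arc weights are half the harmonic means of the original ones.

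Several ingredients are borrowed. Lemma 3.1 is a linearization of the Markov loading of Dial (1971) and of the entropy decomposition of Akamatsu (1997), and the one-origin bound follows from it at once. Lemma 3.2 starts from the level-set argument familiar for electrical networks. A contrast between two and three is known for three-way tables with fixed line sums: two layers reduce to a transportation problem, while three can encode any rational polytope (De Loera and Onn, 2004, 2006). The doubling construction of Section 5 is in the spirit of that work.

## 2. Minimum-distance path flows

Consider a network with $n$ nodes, a set $A$ of $\alpha$ arcs (parallel arcs are allowed), and a set $W$ of origin–destination pairs. Fix a user equilibrium with arc flows $f_0$ and positive demands $T_0$. We assume throughout that all arc costs at $f_0$ are positive. Let $P^0$ be the set of minimum-cost paths, let $\Delta^0$ and $\Lambda^0$ be its arc-path and pair-path incidence matrices, and put

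$$Q=\begin{bmatrix}\Delta^0\\ \Lambda^0\end{bmatrix}.$$

The equilibrium path flows are the vectors $h_0\ge 0$ with $Qh_0=(f_0,T_0)$. The symbol $\|\cdot\|$ always denotes the $\ell_1$ norm.

A vector $\delta=(\delta f,\delta T)$ in the column space of $Q$ is called an *increment*. It is *feasible* if $(f_0,T_0)+\delta=Qh$ for some $h\ge0$. Given positive weights $\omega=(\omega_p:p\in P^0)$, let $R_\omega\delta$ be the solution of

$$\min\ \sum_p g_p^2/\omega_p\qquad\text{subject to}\qquad Qg=\delta. \tag{1}$$

We write $R$ for $R_\omega$ when $\omega\equiv1$. The minimum-distance path vector of Cho et al. (2000, Eq. (25)) is then $h_0+R\delta$. Their reduced feasible set at demand $T_0+\delta T$ consists of the arc flows $f_0+\delta f$ for which this vector is nonnegative.

**Definition 2.1.** The *amplification* is $\sigma=\max_{\delta\neq0}\|R\delta\|/\|\delta\|$. The *range* $r(h_0)$ is the supremum of the numbers $r$ such that $h_0+R\delta\ge0$ for every feasible increment with $\|\delta\|\le r$.

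Thus the reduction loses no arc flow that is feasible on $P^0$ within distance $r(h_0)$ of the equilibrium. Our upper bounds on (1) will hold for all *product weights*, meaning weights $\omega_p=\gamma_w\prod_{a\in p}\gamma_a$ with positive factors, where $w$ is the pair served by $p$.

**Definition 2.2.** A *group* is a set of origin–destination pairs with a common origin or a common destination. The *rank* $\tau$ of the trip table is the least number of groups into which $W$ can be partitioned.

This is the term rank of the table. By König's theorem it equals the largest number of pairs in $W$ having distinct origins and distinct destinations. In particular, a network with two origins has $\tau\le2$, however many destinations it has.

**Definition 2.3.** Given a partition into groups, the equilibrium has *margin* $\varphi>0$ if all demands are at least $\varphi$, and if some equilibrium path flow gives each group a flow of at least $\varphi$ on every arc of that group's minimum-cost paths.

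The positivity condition C2 of Cho et al., that some $h_0$ is positive on all of $P^0$, implies that there is such a margin.

## 3. Two-terminal networks

We first study the networks that will represent single groups.

**Definition 3.1.** A *two-terminal network* is a finite acyclic directed graph with a source $s$ and a sink $t$, with no arc from $s$ to $t$, in which every node and arc lies on a path from $s$ to $t$. The other nodes are *inner*, and the arcs meeting $s$ or $t$ are *terminal*. A *flow* is a vector $x$ on the arcs, of any sign, whose inflow and outflow agree at each inner node $v$. Their common value is denoted by $x_v$.

In this section all paths run from $s$ to $t$, and $v$ always denotes an inner node. The incidence vector $\chi_p$ of a path is a flow. For a flow $m$ that is positive on every arc, and for arbitrary flows $x$ and $z$, define

$$\mu_p=\frac{\prod_{a\in p}m_a}{\prod_{v\in p}m_v},\qquad E_m(x,z)=\sum_a\frac{x_az_a}{m_a}-\sum_v\frac{x_vz_v}{m_v}, \tag{2}$$

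$$(L_mx)_p=\mu_pE_m(x,\chi_p)=\mu_p\Big(\sum_{a\in p}\frac{x_a}{m_a}-\sum_{v\in p}\frac{x_v}{m_v}\Big). \tag{3}$$

The *forward chain* leaves a node $v$ along an outgoing arc $a$ with probability $m_a/m_v$ and stops at $t$. The *backward chain* uses incoming arcs in the same way and stops at $s$. If $p$ contains an arc or inner node $j$, then by (2), $\mu_p$ is $m_j$ times the backward probability of the part of $p$ before $j$ times the forward probability of the part after $j$. Hence

$$\sum_{p\ni j}\mu_p=m_j, \tag{4}$$

and the parts before and after $j$ are independent under the distribution $(\mu_p/m_j:p\ni j)$.

All weights of the form $\omega_p=\prod_{a\in p}\gamma_a$ arise in this way. To see this, put $m=\sum_p\omega_p\chi_p$. Let $F(i)$ and $F'(i)$ be the total weights of the partial paths from $s$ to node $i$ and from $i$ to $t$, with $F(s)=F'(t)=1$. Then $m_a=F(i)\gamma_aF'(i')$ for $a=(i,i')$, and $m_v=F(v)F'(v)$. Substitution in (2) gives $\mu=\omega$.

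### 3.1. An explicit solution

**Lemma 3.1.** *Let $m$ be a positive flow, $x$ a flow, and $g=L_mx$. Then*

(i) $\sum_pg_p\chi_p=x$;

(ii) *$g$ is the unique minimizer of $\sum_pg_p^2/\mu_p$ subject to* (i), *and the minimum is $E_m(x,x)$;*

(iii) $\|g\|\le\sum_a|x_a|+\sum_v|x_v|$.

**Proof.** Fix an arc $b$. For each path $p\ni b$,

$$E_m(x,\chi_p)=\frac{x_b}{m_b}+\sum_{a\text{ after }b}\Big(\frac{x_a}{m_a}-\frac{x_{\mathrm{tail}(a)}}{m_{\mathrm{tail}(a)}}\Big)+\sum_{a\text{ before }b}\Big(\frac{x_a}{m_a}-\frac{x_{\mathrm{head}(a)}}{m_{\mathrm{head}(a)}}\Big).$$

For a step of either chain from $v$, the mean of $x_a/m_a$ is $x_v/m_v$, because $x$ is a flow. Both sums therefore have mean zero under $(\mu_p/m_b:p\ni b)$. Thus $\sum_{p\ni b}g_p=x_b$, which is (i).

The ratio $g_p/\mu_p$ is a linear function of $\chi_p$, and this is the Lagrange condition for the strictly convex problem in (ii). By (i), the minimum is $\sum_pg_pE_m(x,\chi_p)=E_m(x,x)$. Finally, (iii) follows from (3) and (4). $\square$

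### 3.2. Flows determined by their terminal values

We next consider a flow that minimizes $E_m$ when only its terminal values are prescribed. The important feature of the following bound is that it depends neither on $m$ nor on the size of the network.

**Lemma 3.2 [Throughput bound].** *Let $u$ be a flow such that $E_m(u,z)=0$ for every flow $z$ vanishing on the terminal arcs. Let $U$ be the sum of $|u_e|$ over the terminal arcs $e$. Then for each inner node $v$,*

$$\sum_{a\text{ into }v}|u_a|\le2U. \tag{5}$$

**Proof.** The linear functional $E_m(u,\cdot)$ depends only on the terminal values of a flow. Hence there are numbers $\phi_e$, one for each terminal arc, such that $E_m(u,\chi_p)=X_p-Y_p$, where $X_p$ and $Y_p$ are the values of $\phi$ on the first and last arcs of $p$. By Lemma 3.1(i),

$$u=\sum_p\mu_p(X_p-Y_p)\chi_p. \tag{6}$$

Draw a path through $v$ from the distribution $\mu_p/m_v$. The resulting random variables $X$ and $Y$ are independent, and (6) gives

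$$\sum_{a\text{ into }v}|u_a|\le m_v\,\mathbb E|X-Y|. \tag{7}$$

For any nondecreasing function $\psi:\mathbb R\to[-1,1]$, Eq. (6) also gives

$$\sum_p\mu_p(X_p-Y_p)\big(\psi(X_p)-\psi(Y_p)\big)=\sum_{e\text{ out of }s}u_e\psi(\phi_e)-\sum_{e\text{ into }t}u_e\psi(\phi_e)\le U.$$

Every term on the left is nonnegative. Keeping only the paths through $v$, we obtain

$$m_v\,\mathbb E\big[(X-Y)(\psi(X)-\psi(Y))\big]\le U. \tag{8}$$

Let $\xi$ be a median of $X$. Take $\psi=-1$ below $\xi$ and $\psi=1$ above $\xi$, and choose $\psi(\xi)\in[-1,1]$ so that $\mathbb E\psi(X)=0$. Then

$$(X-Y)(\psi(X)-\psi(Y))=(X-\xi)(\psi(X)-\psi(Y))+|Y-\xi|-(Y-\xi)\psi(X).$$

The first term on the right is nonnegative, and the last has mean zero by independence. Thus (8) yields $m_v\mathbb E|Y-\xi|\le U$. By symmetry, $m_v\mathbb E|X-\xi'|\le U$ for a median $\xi'$ of $Y$. Since a median minimizes mean absolute deviation,

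$$\mathbb E|X-Y|\le\mathbb E|X-\xi|+\mathbb E|Y-\xi|\le\mathbb E|X-\xi'|+\mathbb E|Y-\xi|\le2U/m_v.$$

Together with (7), this proves (5). $\square$

## 4. Trip tables of rank at most two

### 4.1. Splitting a flow between two networks

Let $G^1$ and $G^2$ be two-terminal networks that may overlap, but whose sources and sinks each belong to only one of them. Let $\nu$ be the number of common nodes. Flows on either network are extended by zero to the union. A *split* of a vector $y$ is a pair of flows $x^i$ on $G^i$ with $x^1+x^2=y$.

**Lemma 4.1 [Splitting].** *Let $m^i$ be a positive flow on $G^i$, and let $(x^1,x^2)$ minimize*

$$E_{m^1}(x^1,x^1)+E_{m^2}(x^2,x^2) \tag{9}$$

*among the splits of $y$. Suppose that the sum of $|y_a|$ over the arcs with an inner head is at most $D$, and likewise over the arcs with an inner tail. Then $|x^i_j|\le5D$ for every arc or inner node $j$, and*

$$\|L_{m^1}x^1\|+\|L_{m^2}x^2\|\le(16\nu+3)D. \tag{10}$$

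**Proof.** Write $y_v=x^1_v+x^2_v$. For each arc or inner node $j$ of the union, put

$$M_j=m_j^1+m_j^2,\qquad\theta_j=m^1_j/M_j,\qquad m_j=M_j\theta_j(1-\theta_j),\qquad u_j=x^1_j-\theta_jy_j.$$

Then

$$x^1_j=\theta_jy_j+u_j,\qquad x_j^2=(1-\theta_j)y_j-u_j. \tag{11}$$

If $j$ is not common to both networks, then $m_j=u_j=0$. If it is common, then $m_j>0$ and

$$\frac{x^1_j}{m^1_j}-\frac{x^2_j}{m^2_j}=\frac{u_j}{m_j}. \tag{12}$$

Now let $v$ be a common node. Since $\theta_v$ is the $M$-weighted mean of $\theta_a$ over the arcs of the union entering $v$, we have

$$m_v-\sum_{a\text{ into }v}m_a=\sum_{a\text{ into }v}M_a(\theta_a-\theta_v)^2\ \ge0. \tag{13}$$

Also,

$$u_v-\sum_{a\text{ into }v}u_a=\sum_{a\text{ into }v}(\theta_a-\theta_v)y_a. \tag{14}$$

Observe that (14) vanishes whenever (13) does. The same statements hold for the arcs leaving $v$.

Form a graph $G$ from the common nodes and arcs, together with a new source $s$ and sink $t$. (If $\nu=0$, then $u=0$ and this step is unnecessary.) Whenever (13) is positive, add an arc $(s,v)$, and define $m$ and $u$ on it by (13) and (14). Add arcs $(v,t)$ in the same way. The graph $G$ is acyclic, and $m$ is positive on its arcs, with inflow and outflow $m_v>0$ at each common node. Hence $G$ is a two-terminal network, on which $m$ and $u$ are flows with node values $m_v$ and $u_v$. By (14) and its counterpart for outgoing arcs, the absolute terminal values of $u$ sum to at most $2D$.

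Let $z$ be a flow on $G$ that vanishes on the terminal arcs. Then $z$ is also a flow on both $G^1$ and $G^2$, so $(x^1+\lambda z,\,x^2-\lambda z)$ is a split for every real $\lambda$. Minimality and (12) give

$$0=E_{m^1}(x^1,z)-E_{m^2}(x^2,z)=E_m(u,z).$$

By Lemma 3.2, the sum of $|u_a|$ over the arcs of $G$ entering a common node is at most $4D$. Consequently $|u_j|\le4D$ for all $j$, and $\sum_j|u_j|\le8\nu D$, where $j$ runs over the arcs and inner nodes of the union.

Every arc has an inner head or an inner tail. The hypothesis therefore gives $|y_j|\le D$, $\sum_a|y_a|\le2D$ and $\sum_v|y_v|\le D$. From (11) we conclude that $|x^i_j|\le5D$ and

$$\sum_j\big(|x^1_j|+|x^2_j|\big)\le\sum_j\big(|y_j|+2|u_j|\big)\le(16\nu+3)D.$$

Lemma 3.1(iii) now yields (10). $\square$

### 4.2. Amplification and range

To apply this lemma, we attach a two-terminal network $G^i$ to each group $W_i$. Suppose that the group has a common origin $o$; the case of a common destination is symmetric. Take the union of the group's minimum-cost paths. Add a new source with an arc to $o$, and a new sink with an arc from each destination of the group.

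Along each original arc of $G^i$, the least cost from $o$ increases by exactly the cost of that arc. Since costs are positive, $G^i$ is acyclic, and its source-to-sink paths correspond one-to-one to the minimum-cost paths of the group. It has at most $\alpha+n$ arcs.

**Theorem 4.1 [Amplification Theorem].** *Suppose that $\tau\le2$, and partition $W$ into $\tau$ groups. For all product weights $\omega$ and all increments $\delta$,*

$$\|R_\omega\delta\|\le\begin{cases}3\|\delta\|&\text{if }\tau=1,\\(16n+3)\|\delta\|&\text{if }\tau=2.\end{cases} \tag{15}$$

*Moreover, $R_\omega\delta$ changes the flow of each group on each arc by at most $5\|\delta\|$.*

**Proof.** Define $y$ on the union of the networks $G^i$ as follows. On an original arc, put $y_a=\delta f_a$. On a terminal arc, let $y_a$ be the sum of $\delta T_w$ over the pairs whose paths use that arc. Then $y$ satisfies the hypothesis of Lemma 4.1 with $D=\|\delta\|$. A path vector $g$ satisfies $Qg=\delta$ exactly when its group flows $x^i=\sum_{p\text{ in }G^i}g_p\chi_p$ add up to $y$.

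Each pair $w$ has a terminal arc of its own, to which the factor $\gamma_w$ may be assigned. Hence $\omega$ agrees on $G^i$ with the weights (2) of the flow $m^i=\sum_{p\text{ in }G^i}\omega_p\chi_p$. Solve (1) first with the group flows fixed, and then over the group flows. By Lemma 3.1(ii),

$$R_\omega\delta=(L_{m^1}x^1,\ L_{m^2}x^2), \tag{16}$$

where $(x^1,x^2)$ minimizes (9). For $\tau=2$ the result now follows from Lemma 4.1, since $\nu\le n$. For $\tau=1$ we have $x^1=y$, and Lemma 3.1(iii) gives the bound $3D$. $\square$

The range depends on how $h_0$ is spread over the paths. The explicit formula (3) shows how to choose it.

**Theorem 4.2 [Range Theorem].** *Suppose that $\tau\le2$ and that the equilibrium has margin $\varphi$ for a partition into $\tau$ groups. Then there is an equilibrium path flow $h_0$, positive on $P^0$, with*

$$r(h_0)\ge\frac{\varphi}{10(\alpha+n)}. \tag{17}$$

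**Proof.** Take $\omega\equiv1$, so that $m^i_j$ is the number of paths of $G^i$ through $j$. For a path $p$ of $G^i$, put $q_p=\sum_{a\in p}1/m_a^i$. The sum of $q_p$ over these paths is the number of arcs of $G^i$. Hence, with $\beta=\varphi/(\alpha+n)$, the vector $\beta q$ places at most $\varphi$ of group $i$'s flow on each arc of $G^i$.

Subtract these loads from the group flows supplied by Definition 2.3. The remainder is a nonnegative flow on each acyclic network $G^i$, and so is generated by a path vector $q'\ge0$. Thus $h_0=\beta q+q'$ is a positive equilibrium path flow.

For any increment $\delta$, the group flows of $R\delta$ satisfy $|x^i_j|\le5\|\delta\|$ at all arcs and inner nodes, by the proof of Theorem 4.1. Also $m^i_v\ge m^i_a$ whenever $a$ enters $v$. By (3) and (16),

$$|(R\delta)_p|\le10\|\delta\|\,q_p .$$

Therefore $h_0+R\delta\ge0$ whenever $\|\delta\|\le\beta/10$. $\square$

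Note that (17) does not involve the number of paths, although most paths may have to carry exponentially small flows.

### 4.3. Maximum-entropy path flows

For $b=(f,T)$ in the cone $\{Qh:h\ge0\}$, let $h^*(b)$ be the unique minimizer of $\sum_ph_p\log h_p$ subject to $Qh=b$ and $h\ge0$. The derivative of this selection solves a problem of the form (1), which leads to the following bound.

**Theorem 4.3.** *If $\tau\le2$, then for all $b,b'$ in this cone,*

$$\|h^*(b)-h^*(b')\|\le(16n+3)\|b-b'\|. \tag{18}$$

*The constant can be replaced by $3$ if $\tau=1$. For a partition into $\tau$ groups, the flows of each group under $h^*(b)$ and $h^*(b')$ differ on each arc by at most $5\|b-b'\|$.*

**Proof.** First consider the relatively open convex set $\{Qh:h>0\}$. On this set $h^*(b)$ is positive, and is characterized by $Qh^*=b$ together with the condition that $\log h^*$ lie in the row space of $Q$. (The constant vector lies in that space.) In particular, $h^*(b)$ is a vector of product weights.

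The map $\zeta\mapsto Qe^\zeta$ from the row space to the column space has nonsingular derivative, so $h^*$ is continuously differentiable. Its derivative $g$ in a direction $\delta$ satisfies $Qg=\delta$, and $(g_p/h_p^*)$ lies in the row space. These are the optimality conditions for (1) with $\omega=h^*(b)$. The assertions follow by integrating the bounds of Theorem 4.1 along the segment from $b$ to $b'$.

For general $b$, put $b_\eta=b+\eta Q\mathbf 1$ with $\eta\downarrow0$. The vectors $h^*(b_\eta)$ are bounded, and their objective values do not exceed those of $h^*(b)+\eta\mathbf1$. Every limit point is therefore optimal for $b$, so $h^*(b_\eta)\to h^*(b)$. The inequalities pass to the limit. $\square$

In a perturbation system of Cho et al. (2000), all minimum-cost paths remain in $P^0$ for small perturbations, by their Lemma 3.2. Hence (18) compares the maximum-entropy path flows of any two such perturbed equilibria. Condition C2 is not needed for this.

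## 5. Lower bounds

### 5.1. Exchange networks

All examples below are acyclic. In an acyclic network every feasible arc flow $\bar f$ is an equilibrium at which all paths have minimum cost. Indeed, take a numbering $\pi$ of the nodes that increases along arcs, and set

$$c_a(f)=\big(\pi(\mathrm{head}(a))-\pi(\mathrm{tail}(a))\big)\frac{1+f_a}{1+\bar f_a}. \tag{19}$$

These costs are positive, affine and strictly increasing, and at $\bar f$ all paths of a given pair cost the same. Varying $\bar f$ in (19) realizes every feasible increment with $\delta T=0$ as an actual change of equilibrium.

Let $\Gamma$ be a directed graph without loops, whose nodes and arcs we call *junctions* and *links*. Give each link $e$ a *label* $\ell_e=\mathbf 1_w-\mathbf 1_{w'}\in\mathbb R^W$, where $w\ne w'$ are two origin–destination pairs. The *exchange network* of $\Gamma$ has a node for each junction, a node for each link, and nodes $o_w,d_w$ for each pair. Its arcs are

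- $(o_w,j)$ for every pair $w$ and junction $j$;
- $(j,e)$ for both ends $j$ of every link $e$;
- $(e,d_w)$ for both pairs $w$ in the label of $e$.

Write $[w,j,e]$ for the path $o_w\to j\to e\to d_w$. For a link $e$ from $j$ to $j'$ with label $\mathbf 1_w-\mathbf 1_{w'}$, let $\kappa_e$ be the path vector equal to $+1$ on $[w,j',e]$ and $[w',j,e]$, to $-1$ on $[w,j,e]$ and $[w',j',e]$, and to zero elsewhere.

**Lemma 5.1.** *A path vector has zero load on all arcs $(j,e)$ and $(e,d_w)$ if and only if it has the form $\sum_e\lambda_e\kappa_e$. Such a vector has zero demands, and its loads on the arcs $(o_w,j)$, $w\in W$, are the components of*

$$\sum_{e\text{ into }j}\lambda_e\ell_e-\sum_{e\text{ out of }j}\lambda_e\ell_e. \tag{20}$$

**Proof.** The four paths through node $e$ form a $2\times2$ table, whose row and column sums are the loads on the four arcs at $e$. These sums vanish exactly for the multiples of $\kappa_e$. The remaining statements follow from the definition of $\kappa_e$. $\square$

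**Theorem 5.1.** *For every $k\ge1$ there is an equilibrium with two origin–destination pairs, on a network with $2k+5$ nodes, for which $\sigma\ge k$.*

**Proof.** Let $\Gamma$ be a directed path of $k$ links, all labelled $(1,-1)$. If (20) vanishes at every junction, then every $\lambda_e$ is zero. Hence $Q$ is injective. The vector $g=\sum_e\kappa_e$ has $\|g\|=4k$. For this vector (20) is nonzero only at the two end junctions, so $\|Qg\|=4$. Injectivity gives $RQg=g$. $\square$

### 5.2. Three origin–destination pairs

With three pairs we may use the labels

$$\mathbf a=(1,-1,0),\qquad\mathbf b=(0,1,-1),\qquad\mathbf c=(-1,0,1).$$

Any two of these are independent, and $\mathbf a+\mathbf b+\mathbf c=0$. Let $\Gamma_k$ have junctions $Z$ and $J_i,B_i,C_i$ for $0\le i<k$, and write $J_k=Z$. Its $6k+1$ links are listed in Table 1.

*Table 1. Links of $\Gamma_k$, for $0\le i<k$*

| Link | Label | Coefficient $\lambda_e$ |
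|---|---|---|
| $e_0:\ Z\to J_0$ | $\mathbf a$ | $1$ |
| $J_i\to B_i$ | $\mathbf b$ | $-2^i$ |
| $J_i\to C_i$ | $\mathbf c$ | $-2^i$ |
| $B_i\to J_{i+1}$ | $\mathbf a$ | $2^i$ |
| $B_i\to Z$ | $\mathbf c$ | $2^i$ |
| $C_i\to J_{i+1}$ | $\mathbf a$ | $2^i$ |
| $C_i\to Z$ | $\mathbf b$ | $2^i$ |

**Lemma 5.2.** *In the exchange network of $\Gamma_k$, the null space of $Q$ is spanned by $\kappa=\sum_e\lambda_e\kappa_e$, with the coefficients of Table 1.*

**Proof.** By Lemma 5.1, we must find the coefficients for which (20) vanishes at every junction. Each junction other than $Z$ has exactly two outgoing links, and their labels are independent. Taking the junctions in the order $J_0,B_0,C_0,J_1,\dots$, we see that $\lambda_{e_0}$ determines all other coefficients.

For the tabulated values, the two sums in (20) both equal $2^i\mathbf a$ at $J_i$, both equal $-2^i\mathbf b$ at $B_i$, and both equal $-2^i\mathbf c$ at $C_i$. The condition at $Z$ follows, because the expressions (20) always sum to zero over the junctions. $\square$

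Let $g^*$ be the path vector that moves one unit from $[1,Z,e_0]$ to $[1,J_0,e_0]$, and put $\delta^*=Qg^*$. Then $\|\delta^*\|=4$. We now modify the network so that the least-squares criterion adds a substantial multiple of $\kappa$ to this simple move.

**Theorem 5.2 [Three-pair Theorem].** *For every $k\ge1$ there is an acyclic network with three origin–destination pairs, $15k+11$ nodes, $45k+13$ arcs and positive increasing affine costs, whose equilibrium satisfies C2, has margin $1$, and has the following properties.*

(i) *Moving one unit between two paths produces an increment $\delta^*$ with $\|R\delta^*\|>2^k\|\delta^*\|$. In particular, $\sigma>2^k$.*

(ii) *If $k\ge4$, then $r(h_0)\le2^{6-k}$ for every equilibrium path flow $h_0$.*

**Proof.** Start from the exchange network of $\Gamma_k$. For each pair $w$, redirect the arcs $(e,d_w)$ with $e\neq e_0$ to a new node $d'_w$. Join $d'_w$ to $d_w$ by $2k+1$ pairs of parallel arcs in series. This gives the stated numbers of nodes and arcs. Each former path $[w,j,e]$ with $e\ne e_0$ becomes a *class* of $K=2^{2k+1}$ paths, while the four paths through $e_0$ remain classes of size one.

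Place one unit on each class, spread evenly over its paths, and choose the costs by (19). The resulting equilibrium satisfies C2 and has margin $1$, each pair being its own group.

By Lemma 5.2, the class totals of any solution of $Qg=\delta^*$ are $g^*-\lambda\kappa$ for some real $\lambda$. For given class totals, the sum of squares is least when each total is spread evenly over its class. This even spread does solve $Qg=\delta^*$, since each parallel arc receives half the total load entering $d'_w$, which is zero.

The squares of the entries of $\kappa$ outside $e_0$ sum to $24\sum_{i<k}4^i=8(4^k-1)$. Hence $R\delta^*$ is found by minimizing

$$2(1-\lambda)^2+2\lambda^2+\frac{8(4^k-1)}{K}\lambda^2 .$$

This gives

$$\lambda=\frac1{4-2\cdot4^{-k}}\in\Big(\frac14,\frac12\Big),\qquad\|R\delta^*\|=2+24\lambda(2^k-1). \tag{21}$$

Thus $\|R\delta^*\|>6\cdot2^k-4\ge4\cdot2^k$, which proves (i).

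Each arc $(j,e)$ carries two units in equilibrium. So every class total of every equilibrium path flow $h_0$ is at most $2$. For $k\ge4$ the increment $2^{4-k}\delta^*$ is feasible, and its norm is $2^{6-k}$. On a class where $\kappa$ equals $2^{k-1}$, its image under $R$ has total $-8\lambda<-2$. Adding this image to $h_0$ produces a negative path flow, which proves (ii). $\square$

The same construction shows that Theorem 4.3 does not extend to three pairs.

**Corollary 5.1.** *In the exchange network of $\Gamma_k$ there are two equilibria with the same demands, totalling $12\cdot2^k-10$, whose arc flows differ by the move of a single unit between two paths, and whose maximum-entropy path flows differ by the rerouting of half the total demand.*

**Proof.** Write $\kappa=\kappa^+-\kappa^-$ in terms of its positive and negative parts. Use (19) to make equilibria of the path flows $h=\kappa^+$ and $h'=\kappa^+-g^*$. Each has total demand $\|\kappa\|/2=12\cdot2^k-10$.

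The vector $h'$ vanishes on $[1,J_0,e_0]$ and $[2,J_0,e_0]$, where $\kappa$ has opposite signs. By Lemma 5.2, it is the only nonnegative path flow with its arc flows. The nonnegative path flows with the arc flows of $h$ are $(1-\lambda)\kappa^++\lambda\kappa^-$ for $0\le\lambda\le1$. Their entropy is symmetric under $\lambda\mapsto1-\lambda$, so it is greatest at $|\kappa|/2$. Finally, the distance from $h'$ to $|\kappa|/2$ is $\|\kappa\|/2$, and each rerouted unit contributes two to this distance. $\square$

These examples cover every pattern of trip table of the corresponding rank, with origins and destinations represented by separate nodes. By König's theorem, a pattern of rank at least three contains three pairs with distinct origins and distinct destinations. Use these in the construction, and give every other pair a direct arc that is its only minimum-cost path. No arc enters an origin or leaves a destination, so the paths of the three chosen pairs are unchanged. Theorem 5.1 extends to all patterns of rank two in the same way.

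## 6. Numerical examples

The example of Cho et al. (2000) consists of three pairs of parallel arcs in series. Each arc lies on four of the eight paths, so (3) gives their minimum-distance solution without a matrix inversion:

$$(R\delta)_p=\tfrac14\Big(\sum_{a\in p}\delta f_a-\delta T\Big).$$

A longer chain shows why $h_0$ has to be chosen with care in Theorem 4.2. Take $k\ge2$ pairs of parallel arcs, unit demand, and flows $1/3$ and $2/3$ in each pair. If $h_0$ makes the $k$ choices independent, then the lightest path carries $3^{-k}$. Moving $\eta$ from one light arc to its partner lowers this path flow by $\eta/2^{k-1}$. Hence $r(h_0)\le(2/3)^k$. For the same equilibrium, Theorem 4.2 supplies a path flow with range at least $1/(90k+30)$.

Table 2 evaluates (21) for the networks of Theorem 5.2. In each row the increment is produced by one traveller changing route. The third column gives the number of travellers rerouted by the minimum-distance solution. The last column gives the most that Theorem 4.1 would allow, for an increment of the same norm, in any network of that size with two origins.

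*Table 2. Response to the move of one traveller*

| $k$ | Nodes $n$ | $\tfrac12\lVert R\delta^*\rVert$, rounded | Two-origin bound $2(16n+3)$ |
|---|---|---|---|
| 5 | 86 | 94 | 2,758 |
| 10 | 161 | 3,070 | 5,158 |
| 15 | 236 | 98,302 | 7,558 |
| 20 | 311 | 3,145,726 | 9,958 |

These are worst cases, and they do not affect the derivatives of the equilibrium arc flows, which are independent of $h_0$. They show that from three origin–destination pairs onward, the path flows used to obtain those derivatives can become negative after an exponentially small perturbation, however the unperturbed path flow is chosen.
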